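\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Time-Inconsistent Linear--Quadratic Control with Probability Distortion: A Dichotomy for Open-Loop Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add to the time-inconsistent stochastic linear--quadratic (LQ) problem of Hu, Jin and Zhou the rank-dependent utility of a terminal wealth steered by the same control. The state has any dimension, the coefficients may be random as in their model, and the market may be incomplete. We assume a zero interest rate, a bounded risk premium, a concave utility with bounded absolute risk aversion, and a $C^2$ weighting function with at most power singularities at the endpoints. If the weighting function is not concave, for instance if it is inverse S-shaped, then open-loop equilibria exist and are dense in the space of all square-integrable controls. If it is concave and not the identity, then no control satisfying a moment condition is an equilibrium. For rank-dependent utility alone in a complete market, we prove that density persists among regular equilibria. These have bounded conditional densities and satisfy the first-order condition exactly and the second-order condition strictly.
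\end{abstract}

\section{Introduction}

A controller whose preferences change over time cannot rely on a plan that is optimal today. Since Strotz \cite{St} and, in continuous time, Ekeland and Lazrak \cite{EL}, the usual response has been to look for an equilibrium among the controller's successive selves. This is informative when equilibria exist and are few.

Hu, Jin and Zhou \cite{HJZ12} defined equilibria among open-loop controls for an LQ problem, and later proved uniqueness in the cases they had solved \cite{HJZ17}. The paper \cite{HJZ12} closes by asking how the formulation carries over to probability distortion. In \cite{HJZ21} the same authors constructed an equilibrium for rank-dependent utility \cite{Qu} in a complete market with deterministic coefficients, under conditions on a time-dependent weighting function. Liang and Yuan \cite{LY} treated that model by master equations. Liang, Xia and Yuan \cite{LXY} gave verification theorems for law-dependent preferences with random coefficients, but their rank-dependent example has a deterministic market. Wei, Xia and Zhao \cite{WXZ} classified the deterministic strict equilibria for power utility and constant coefficients, and found that time-dependent weighting may produce infinitely many. These works seek equilibria of a prescribed form.

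In this paper we study the whole set of equilibria. We add to the general LQ cost of \cite{HJZ12} a rank-dependent term, which may be arbitrarily small. Under the assumptions of Section 2, we prove the following.
\begin{itemize}
\item[(i)] If the weighting function is not concave, every square-integrable control is a limit of equilibria (Theorem \ref{dense}). This covers the Tversky--Kahneman function \cite{TK}. It also covers continuously time-varying families of non-concave functions, even those tending to the identity at maturity.
\item[(ii)] If the weighting function is time-independent, concave and not the identity, there is no admissible equilibrium (Theorem \ref{none}).
\item[(iii)] If the market is complete, the LQ part is absent, and the weighting function is time-independent and not concave, then even the regular equilibria are dense (Theorem \ref{regular}).
\end{itemize}
Thus, for a fixed nonlinear weighting function, existence is decided by its shape alone, whether or not the undistorted problem has an equilibrium. When equilibria exist, the concept excludes no open set of controls. By (iii), this is not merely a consequence of kinks in the criterion.

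The starting point is first-order risk aversion \cite{SS}. Where the weighting function is convex, blurring a concentrated part of a distribution is very costly, and this deters deviations. Where it is concave, concentration invites them. Information moves a concentrated part from the first region to the second, and concentration cannot be undone because conditional laws form a martingale. Both of our constructions therefore keep creating a sharper concentration in the convex region. The second builds the conditional laws forward in time, as a measure-valued martingale that collapses to a point. That device is known from embedding and robust pricing problems \cite{El,CK}.

Section 2 states the model and Section 3 collects estimates for spike variations. Sections 4, 5 and 6 prove (i), (ii) and (iii), respectively. Section 7 lists some open questions.

\section{Problem Setting}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$. Write $\p_t$ for a regular conditional probability given $\cF_t$, and $\E_t$ for its expectation. A control is an element of $L^2_\cF=L^2_\cF(0,T;\R^l)$, where $1\le l\le d$. As in \cite{HJZ12}, it drives an $\R^n$-valued state
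\[
dX_s=[A_sX_s+B_s'u_s+b_s]ds+\sum_{j=1}^d[C^j_sX_s+D^j_su_s+\sigma^j_s]dW^j_s,\qquad X_0=x_0,
\]
with cost
\begin{align*}
J_0(t;u)={}&\tfrac12\E_t\int_t^T[\ang{Q_sX_s,X_s}+\ang{R_su_s,u_s}]ds+\tfrac12\E_t\ang{GX_T,X_T}\\
&-\tfrac12\ang{h\E_tX_T,\E_tX_T}-\ang{\mu_1X_t+\mu_2,\E_tX_T}.
\end{align*}
The function $A$ is bounded and deterministic. The processes $B,C^j,D^j,Q,R$ are bounded, $b,\sigma^j$ are square integrable, and all are progressively measurable. The weights $G,h,\mu_1,\mu_2$ are constant, and $Q,R,G,h$ are symmetric. We impose no sign condition, and $J_0=0$ is allowed.

The same control drives the wealth
\begin{equation}\label{wealth}
dY_s=u_s'(\theta_sds+d\bar W_s),\qquad Y_0=y_0,
\end{equation}
where $\bar W=(W^1,\dots,W^l)'$ and $\theta$ is bounded and progressively measurable. The market is complete when $l=d$. The wealth may be a component of $X$.

We are given a utility $U$ and weighting functions $w_t$, $0\le t<T$. The following assumptions hold throughout, for some $a\ge0$ and $\gamma\in(0,1)$.
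\begin{itemize}
\item[(U)] $U\in C^2(\R)$, $U'>0$ and $0\le-U''\le aU'$.
\item[(W)] Each $w_t$ is continuous and nondecreasing on $[0,1]$ and $C^2$ on $(0,1)$, with $w_t(0)=0$, $w_t(1)=1$ and
$|w_t''(p)|\le C_t[p(1-p)]^{\gamma-2}$.
The map $(t,p)\mapsto w_t''(p)$ is continuous on $[0,T)\times(0,1)$.
\end{itemize}
Linear and exponential utilities satisfy (U). Note that (U) gives $U'(x+y)\le U'(x)e^{a|y|}$, and (W) gives $w_t'(p)\le C_t'[p(1-p)]^{\gamma-1}$.

For a random variable $\xi$, put $q_\xi(p)=\inf\{x:\p(\xi>x)\le p\}$. Its rank-dependent utility for a weighting function $w$ is
\begin{equation}\label{rdu}
V(\xi)=\int_0^1U(q_\xi(p))w'(p)dp=U(0)+\int_\R U'(x)\big[w(\p(\xi>x))-\id_{x<0}\big]dx .
\end{equation}
Let $V_t$ be this functional computed with $w_t$ under $\p_t$. The cost at time $t$ is
\[
J(t;u)=J_0(t;u)-V_t(Y_T).
\]
Put $\varkappa=2/\gamma$. A control is \emph{admissible} if $Y_T$, $U(Y_T)$ and $U'(Y_T)$ belong to $L^{2\varkappa}$. For $v\in L^2_{\cF_t}(\Omega;\R^l)$, the spike variation $u^{t,\eps,v}=u+v\id_{[t,t+\eps)}$ adds
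\[
\delta=v'\Big(\bar W_{t+\eps}-\bar W_t+\int_t^{t+\eps}\theta_sds\Big)
\]
to $Y_T$. Write $\Delta J=J(t;u^{t,\eps,v})-J(t;u)$, and define $\Delta J_0$ likewise. By (U) and Lemma \ref{lip} below, these are finite for admissible $u$.

\begin{definition}
An admissible control $u$ is an equilibrium if, for every $t\in[0,T)$ and every $v\in L^2_{\cF_t}(\Omega;\R^l)$, we have $\liminf_{\eps\downarrow0}\Delta J/\eps\ge0$ a.s.
\end{definition}

This is the definition in \cite{HJZ17}. For the equilibria we construct, the limit exists in $[0,+\infty]$. Under $\p_t$ the vector $v$ is a constant.

\section{Estimates for Spike Variations}

The LQ coefficients enter only through the next lemma. After its proof we reuse their symbols for other purposes.

\begin{lemma}\label{lq}
There are a constant $K_0$ and a continuous affine map $u\mapsto\lambda^u$ of $L^2_\cF$ into itself such that
\[
\Big|\Delta J_0-\E_t\int_t^{t+\eps}\ang{\Lambda(s;t),v}ds\Big|\le K_0|v|^2\eps .
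\]
Here $\Lambda$ does not depend on $(\eps,v)$, and $|\Lambda(s;t)-\lambda^u_s|$ is bounded in $s$ by a finite $\cF_t$-measurable variable.
\end{lemma}

\begin{proof}
The functional $J_0$ is quadratic in the control. The quadratic part of $\Delta J_0$ is at most $K_0|v|^2\eps$ in absolute value, by the standard estimate for linear SDEs. The linear part is given by the duality computation in \cite[Proposition 3.1]{HJZ12}. To state it, let $(\bar p,k)$ solve
\[
d\bar p_s=-\Big[A_s'\bar p_s+\sum_j(C_s^j)'k_s^j+Q_sX_s\Big]ds+\sum_jk^j_sdW^j_s,\qquad\bar p_T=GX_T,
\]
and let $\dot\psi=-A'\psi$ with $\psi_T=I$. Since $A$ is deterministic, the adjoint process of \cite{HJZ12} is $\bar p_s-\psi_s(h\E_tX_T+\mu_1X_t+\mu_2)$. Hence the linear part is the stated integral, with
\[
\lambda^u=B\bar p+\sum_j(D^j)'k^j+Ru,\qquad
\Lambda(s;t)=\lambda^u_s-B_s\psi_s(h\E_tX_T+\mu_1X_t+\mu_2).
\]
Continuity in $u$ follows from the $L^2$ estimates for linear SDEs and BSDEs.
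\end{proof}

In the rest of this section, $w$ is one of the $w_t$.

\begin{lemma}\label{lip}
We have $|V(\xi_1)-V(\xi_2)|\le C\|U(\xi_1)-U(\xi_2)\|_\varkappa$. If $|\xi_i|\le M+|Z_i|$ with $Z_i$ standard normal, the right side is at most $C_M\|\xi_1-\xi_2\|_{2\varkappa}$.
\end{lemma}

\begin{proof}
The function $w'$ lies in $L^{\varkappa/(\varkappa-1)}(0,1)$, and passing to quantile functions contracts $L^\varkappa$ distances. Apply H\"older's inequality, and then (U).
\end{proof}

The next lemma measures the effect of independent noise on a finitely valued variable $\zeta$. A \emph{cluster} is a set of consecutive values of $\zeta$. If its extreme values are $x\le x'$, its \emph{rank interval} is $[\p(\zeta>x'),\p(\zeta\ge x)]$.

\begin{lemma}\label{static}
Let $w''>0$ on a compact interval $\mathcal Z\subset(0,1)$. Let $|\zeta|\le M$, $K\ge1$ and $0<rK\le1$. Suppose that the values of $\zeta$ are divided into clusters at mutual distances greater than $2rK$, and that
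\begin{itemize}
\item[(a)] each cluster has rank interval in $\mathcal Z$ or probability at most $m'\le1/4$;
\item[(b)] some cluster with rank interval in $\mathcal Z$ contains an atom of mass at least $m$.
\end{itemize}
Let $Z$ be a standard normal variable clipped to $[-K,K]$, independent of $\zeta$. Then
\[
V(\zeta+rZ)-V(\zeta)\le r\big(-cm^2+CK(m')^\gamma\big),
\]
where $c,C>0$ depend only on $U,w,\mathcal Z$ and $M$.
\end{lemma}

\begin{proof}
Let $S$ be the survival function of $\zeta$, and put
\[
\mathcal J(x)=\E\,w(S(x-rZ))-w(\E S(x-rZ)).
\]
Let $\hat\zeta$ be independent of $Z$ with survival function $w(S)$. By (\ref{rdu}) and the concavity of $U$,
\[
V(\zeta+rZ)-V(\zeta)=\E[U(\hat\zeta+rZ)-U(\hat\zeta)]-\int U'\mathcal Jdx\le-\int U'\mathcal Jdx.
\]
The function $\mathcal J$ vanishes outside the $rK$-neighborhoods of the convex hulls of the clusters. These neighborhoods are disjoint, and $U'$ is bounded above and away from zero on them. On each one, $S(x-rZ)$ stays in the rank interval of the cluster.

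If that interval lies in $\mathcal Z$, then $\mathcal J(x)\ge c\,{\rm Var}(S(x-rZ))\ge0$. Let $y$ be the atom in (b). For $|x-y|<r$, the values of $S(x-rZ)$ on $\{Z\ge1\}$ and on $\{Z\le-1\}$ differ by at least $m$. So this cluster contributes at least $crm^2$ to $\int U'\mathcal J$.

Consider any other cluster, with rank interval $[p_1,p_2]$. Subtracting a linear function from $w$ does not change $\mathcal J$. Hence, for every constant $\kappa$,
\[
|\mathcal J(x)|\le\int_{S(x+rK)}^{S(x-rK)}|w'(p)-\kappa|dp .
\]
By Fubini's theorem, the integral of $|\mathcal J|$ over the neighborhood is at most $2rK\int_{p_1}^{p_2}|w'-\kappa|$. Take $\kappa=0$ for rank intervals inside $[0,2m']$ or $[1-2m',1]$, and $\kappa=w'(p_1)$ for the others. Summing gives at most
\[
2rK\Big(w(2m')+1-w(1-2m')+m'\int_{m'}^{1-m'}|w''|\Big)\le CrK(m')^\gamma .
\]
This proves the lemma.
\end{proof}

\section{Equilibria When the Weighting Is Not Concave}

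Assume in this section that no $w_t$ is concave. By (W) and compactness, there are times $0=s_0<s_1<\cdots\uparrow T$ and compact intervals
$\mathcal Z_i=[\alpha_i-3h_i,\alpha_i+3h_i]\subset(0,1)$, with $h_i>0$,
such that $w_t''>0$ on $\mathcal Z_i$ for $t\in[s_i,s_{i+1})$.

\subsection{A Series of Small Gambles}

We wish to approximate a control $\bar u$. Stopping it at a time $T_0\in(0,T)$ near $T$, and when its wealth reaches a large level in absolute value, changes it little in $L^2_\cF$. So we may assume that its wealth $\bar Y$ is bounded and that $\bar u=0$ after $T_0$. Fix $T_0<T_1<\cdots\uparrow T$ and $a_0\in(0,1)$.

The process $B=W^1+\int_0^\cdot\theta^1ds$ is a Brownian motion under an equivalent measure. Consider a bounded claim $\varphi(\omega,B_{T_{n+1}}-B_{T_n})$, where $\varphi(\cdot,x)$ is $\cF_{T_n}$-measurable and $\varphi(\omega,\cdot)$ has mean zero under $N(0,T_{n+1}-T_n)$. It is the gain of a control supported on $[T_n,T_{n+1}]$, whose gain process is bounded by $\sup|\varphi|$. It\^o's formula for the squared gain shows that this control has norm at most $C\sup|\varphi|$, with $C$ depending only on $T$ and $\|\theta\|_\infty$.

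Use such a claim on $[T_0,T_1]$ to round $\bar Y_{T_0}$ to a neighboring point $a_0d_0$ of the lattice $a_0\mathbb Z$. Call the resulting control $u^0$. For $n\ge1$, we shall take
\[
d_n=A_n\,{\rm sign}(B_{T_{n+1}}-B_{T_n}),
\]
with an $\cF_{T_n}$-measurable stake $A_n\in\{1,\dots,N_n\}$. Let $u^n$ be the control with gain $d_n$. Suppose that $a_n>0$ and
\begin{equation}\label{scale}
a_{n+1}N_{n+1}\le a_n/8,\qquad n\ge0 .
\end{equation}
Then $u=u^0+\sum_{n\ge1}a_nu^n$ satisfies $\|u-\bar u\|\le Ca_0$ and has the bounded terminal wealth
\[
\xi=\sum_{n\ge0}a_nd_n .
\]
The word $D_n=(d_0,\dots,d_n)$ takes finitely many values, which we order lexicographically. By (\ref{scale}), a larger value of $D_n$ gives a value of $\xi$ that is larger by at least $a_n/2$. The same holds for the partial sums of order at least $n$. We define the rank interval of a value $x$ of $D_n$ as $[\p_t(D_n>x),\p_t(D_n\ge x)]$.

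We choose the stakes first and the scales $a_1,a_2,\dots$ afterwards.

\subsection{Choice of the Stakes}

For $k\ge1$ and $n\ge2k$, define
\[
m_{n,k}=\Big(n2^{n+1}\prod_{i\le n+1}\ \prod_{k<j\le i/2}M_{i,j}\Big)^{-1},\qquad
M_{n,k}=\big\lceil n\,e^{1/m_{n,k}}\big\rceil .
\]
This is an induction on $n-2k$, because each pair in the product has $0\le i-2j<n-2k$. Put $N_n=\prod_{1\le j\le n/2}M_{n,j}$. We identify $\{1,\dots,N_n\}$ with the corresponding product set, so the $j$th coordinate of a stake has $M_{n,j}$ possible values. A \emph{code} is a random sequence $c=(c_n)_{n\ge1}$ with $c_n\in\{1,\dots,N_n\}$.

\begin{lemma}\label{code}
Let $\tau<\tau'\le T$ be stopping times. There is an $\cF_{\tau'}$-measurable code such that the following holds for each $t$. On $\{t\le\tau\}$, every $c_n$ is uniform under $\p_t$. On $\{t<\tau'\}$, all but finitely many $c_n$ are uniform under $\p_t$.
\end{lemma}

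\begin{proof}
Stopping times of the Brownian filtration are predictable. So there are stopping times $\varsigma_i\uparrow\tau'$ with $\tau\le\varsigma_i<\tau'$. Choose $\ell_i>0$ with $\p(\tau'-\varsigma_i<\ell_i)\le2^{-i}$, and define $\phi\ge0$ on $[0,\tau')$ by
\[
\phi^2=\sum_i\ell_i^{-1}\id_{(\varsigma_i,\varsigma_i+\ell_i]}.
\]
The clock $\int_0^t\phi^2ds$ is finite for $t<\tau'$. By the Borel--Cantelli lemma, it tends to infinity as $t\uparrow\tau'$. Run on this clock, $\int\phi\,dW^1$ is a Brownian motion $\beta$ in the time-changed filtration. Let $c_n$ be a uniformly distributed function of $\beta_{n+1}-\beta_n$. It is uniform under $\p_t$ whenever the clock at time $t$ is below $n$.
\end{proof}

We also use a default code $c^\infty$, where $c^\infty_n$ is a uniformly distributed function of $W^1_{T_n}-W^1_{T_{n-1}}$.

The $k$th \emph{announcement}, $k\ge1$, consists of a stopping time $\tau_k<T$ and three $\cF_{\tau_k}$-measurable objects:
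\begin{itemize}
\item a code $c^k$;
\item an integer $n_k>n_{k-1}$ with $T_{n_k}\ge\tau_k$, where $n_0=0$;
\item a set $I_k$ of values of $D_{n_k}$.
\end{itemize}
The announcements determine the stakes. The $j$th coordinate of $A_n$ is the $j$th coordinate of $c_n^{\kappa(n,j)}$, where
\begin{equation}\label{rule}
\kappa(n,j)=\min\{k\ge j:\ n_k<n,\ D_{n_k}\in I_k\},\qquad\min\emptyset=\infty .
\end{equation}
This rule is recursive in $n$, and $A_n$ is $\cF_{T_n}$-measurable. In words, if the outcome falls in $I_k$, then the first $k$ coordinates of all later stakes are those already disclosed by time $\tau_k$.

Since $\theta$ is bounded, each sign of $d_i$ has $\p_{T_i}$-probability at most some constant $\varrho<1$. So, whatever the announcements are,
\begin{equation}\label{signs}
\p_t(D_n=x)\le\varrho^{\,\#\{1\le i\le n:\ T_i\ge t\}} .
\end{equation}
By continuity of martingales, this holds for all $t$ simultaneously.

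We define the announcements inductively, starting from $\tau_1=0$ and a deterministic code $c^1$. Suppose that $\tau_k$, $c^k$ and the first $k-1$ announcements are given, and that $\tau_k\in[s_i,s_{i+1})$. Generate words using those $k-1$ announcements only. Let $n_k$ be the least $n>n_{k-1}$ such that $T_n\ge\tau_k$ and every value of $D_n$ has $\p_{\tau_k}$-probability at most $h_i$. It exists by (\ref{signs}). Announcements numbered $k$ or higher affect only indices above $n_k$, so $D_{n_k}$ is now final.

Choose the least words $x^-<x^+$ with
\begin{align*}
\p_{\tau_k}(D_{n_k}>x^-)&\in[\alpha_i+h_i,\alpha_i+2h_i],\\
\p_{\tau_k}(D_{n_k}>x^+)&\in[\alpha_i-2h_i,\alpha_i-h_i],
\end{align*}
and let $I_k=\{x:x^-<x\le x^+\}$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which one of the two continuous martingales $\p_t(D_{n_k}>x^\pm)$ has moved by $h_i/2$, or $s_{i+1}$ if that comes first. Obtain $c^{k+1}$ from Lemma \ref{code} applied to $\tau_k<\tau_{k+1}$.

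\begin{proposition}\label{words}
Let $t\in[s_i,s_{i+1})$. Almost surely there is $k$ such that, under $\p_t$ and for all large $n$:
\begin{itemize}
\item[(a)] each value of $D_n$ has rank interval in $\mathcal Z_i$ or probability at most $e^{-1/m_{n,k}}$;
\item[(b)] some value of $D_n$ with rank interval in $\mathcal Z_i$ extends to a value of $D_{n+1}$ of probability at least $m_{n,k}$.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that $\tau_k\uparrow T$. Fix any $i$. By (\ref{signs}), there is $n$ such that $\p_s(D_n=x)\le h_i/8$ for all $x$ and all $s\le s_{i+1}$. If $n_k\ge n$, then $\p_s(D_{n_k}>x^\pm)$ is within $h_i/8$ of $\p_s(D_n>x)$, where $x$ is the corresponding prefix of $x^\pm$. Suppose that infinitely many $\tau_k$ lie in $[s_i,s_{i+1})$. Then one of the finitely many continuous paths $s\mapsto\p_s(D_n>x)$ moves by at least $h_i/4$ on infinitely many non-overlapping intervals, which is impossible.

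So a.s. $\tau_k\le t<\tau_{k+1}$ for some $k$. By construction, $\p_t(D_{n_k}\in I_k)\ge h_i$, and every word with prefix in $I_k$ has rank interval in $\mathcal Z_i$.

Let $x$ be a value of $D_n$, with $n$ large, whose prefix is not in $I_k$. On $\{D_n=x\}$ we have $\kappa(n,k)\in\{k+1,\dots,n-1,\infty\}$, because $n_j\ge j$ for all $j$. For each such index $\kappa$, the variable $c^\kappa_n$ is uniform under $\p_t$. For $\kappa=k+1$ and $\kappa=\infty$ this uses that $n$ is large. The word $x$ prescribes the $k$th coordinate of $A_n$, so a union bound gives $\p_t(D_n=x)\le n/M_{n,k}$. This proves (a).

Choose $y\in I_k$ with $\pi=\p_t(D_{n_k}=y)>0$. On this event, rule (\ref{rule}) gives $\kappa(n',j)\le k$ for $n'>n_k$ and $j\le k$. These coordinates of the stakes are therefore determined by $y$ and $\cF_t$. Counting the signs and the other coordinates, $D_{n+1}$ takes at most $(nm_{n,k})^{-1}$ values on the event. One of them has probability at least $\pi nm_{n,k}$, which proves (b).
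\end{proof}

\subsection{Equilibrium Controls}

\begin{theorem}\label{dense}
Assume (U) and (W), and that no $w_t$ is concave. Then the equilibria with bounded terminal wealth are dense in $L^2_\cF$. They can be chosen so that, for every $t<T$, almost surely,
\[
\lim_{\eps\downarrow0}\Delta J/\eps=+\infty\qquad\mbox{for all }v\ne0 .
\]
\end{theorem}

\begin{proof}
\emph{Choice of scales.} The words and the controls $u^n$ do not depend on $a_1,a_2,\dots$. Every choice obeying (\ref{scale}) gives a control in the compact set
\[
\mathcal K=\Big\{u^0+\sum_{n\ge1}a_nu^n:\ 0\le a_nN_n\le8^{-n}a_0\Big\}\subset L^2_\cF .
\]
Fix a decreasing sequence $\eta_n\in(0,1]$ with $\eta_n\le m_{n,k}^3$ for all $1\le k\le n/2$. Given $a_n$, choose $\eps_n>0$, smaller than its predecessors, such that $\sqrt{\eps_n}\le\eta_na_n/(n+1)$ and, for all $t$,
\begin{align}
\sup_{u\in\mathcal K}\E\int_t^{t+\eps_n}|\lambda^u_s|^2ds&\le2^{-n}\eta_n^2,\label{c1}\\
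\E\sum_x\big|\p_{t+\eps_n}(D_{n+1}=x)-\p_t(D_{n+1}=x)\big|&\le2^{-n}\eta_n^n .\label{c2}
\end{align}
Times beyond $T$ are read as $T$. Condition (\ref{c1}) can be met by Lemma \ref{lq} and the compactness of $\mathcal K$. Condition (\ref{c2}) can be met because it involves finitely many bounded continuous martingales. Then choose $a_{n+1}>0$ with
\[
a_{n+1}N_{n+1}\le\min\{a_n/8,\ \eta_n\sqrt{\eps_n}\}.
\]
Let $u$ be the resulting control. Since $a_0$ is arbitrary, it suffices to verify the limit for $u$.

\emph{Verification.} Fix $t$. By the Borel--Cantelli lemma, a.s. for all large $n$, inequalities (\ref{c1}) for this $u$ and (\ref{c2}) hold with $\E_t$ in place of $\E$ and without the factor $2^{-n}$. By conditional Jensen's inequality, they remain true when $\eps_n$ is decreased.

Work under $\p_t$, take $k$ from Proposition \ref{words}, and fix $v\ne0$. Constants may depend on $(t,\omega,v)$, but not on $\eps$. For small $\eps$, define $n$ by $\eps_{n+1}<\eps\le\eps_n$, and put $m=m_{n,k}$. Then $m\to0$ as $\eps\downarrow0$, and $\sqrt\eps\le\eta_n\le m^3$. Lemma \ref{lq} and the Cauchy--Schwarz inequality give
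\begin{equation}\label{dJ0}
|\Delta J_0|\le C\sqrt\eps\,m^3 .
\end{equation}

Put $\zeta=\sum_{j\le n+1}a_jd_j$. Then $|\xi-\zeta|\le2a_{n+2}N_{n+2}\le2m^3\sqrt\eps$. Also $\delta=rZ+O(\eps)$, where $r=|v|\sqrt\eps$ and $Z$ is standard normal and $\cF_{t+\eps}$-measurable. By (\ref{c2}), the law of $(D_{n+1},Z)$ is within $\eta_n^n$ of the product of its marginals in total variation. Maximal coupling, conditionally on $D_{n+1}$, gives on an enlarged space a standard normal $Z'$, independent of $D_{n+1}$, with $\p_t(Z\ne Z')\le\eta_n^n$.

Let $Z''$ be $Z'$ clipped at $K=m^{-3}$. For large $n$,
\[
\|Z-Z''\|_{2\varkappa}\le C\eta_n^{n/(4\varkappa)}+C/K\le Cm^3.
\]
By Lemma \ref{lip},
\[
V_t(\xi+\delta)-V_t(\xi)\le V_t(\zeta+rZ'')-V_t(\zeta)+C\sqrt\eps\,m^3 .
\]
Group the values of $\zeta$ into clusters according to $D_n$. They are at least $a_n/2$ apart, whereas $rK\le|v|a_n/(n+1)$. So Lemma \ref{static} applies for large $n$, with $m'=e^{-1/m}$. Together with (\ref{dJ0}), it gives
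\[
\Delta J\ge\sqrt\eps\,\big(cm^2-Cm^{-3}e^{-\gamma/m}-Cm^3\big)\ge\tfrac c2\sqrt\eps\,m^2\ge\frac{c\,\eps}{2m}
\]
for small $\eps$. The conclusion follows.
\end{proof}

\begin{remark}{\rm
The construction does not use $U$, and uses the $w_t$ only through the intervals $\mathcal Z_i$. One dense set therefore serves all utilities and all weighting functions that satisfy (U) and (W) and have positive second derivative on these intervals. Every nonzero spike is strictly harmful for small $\eps$, which is the requirement behind strong equilibria \cite{HZ}. Finally, if $\bar u$ has bounded wealth, the approximating terminal wealths are uniformly bounded, so their costs at time $0$ converge to $J(0;\bar u)$. Equilibria thus come arbitrarily close in initial cost to every pre-committed plan with bounded wealth.}
\end{remark}

\section{Nonexistence When the Weighting Is Concave}

We now have to exclude every admissible control, with no regularity of its conditional laws. The key is that, at almost every time, the next Brownian increment is nearly independent of the terminal wealth, even when the latter is observed at resolution $\sqrt\eps$.

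\begin{lemma}\label{decouple}
Let $\xi\in L^2(\cF_T)$, $N=\lfloor\xi/\sqrt\eps\rfloor$ and
$e_k=\E_t|\p_{t+\eps}(N=k)-\p_t(N=k)|$.
For a.e. $t$, we have $\sum_ke_k\to0$ a.s. as $\eps\downarrow0$ along the sequence $2^{-i}$.
\end{lemma}

\begin{proof}
Orthogonality of martingale increments gives $\int_0^T\E e_k^2\,dt\le\eps\p(N=k)$. Moreover,
\[
\sum_k\p(N=k)^{1/2}\le\big(1+\eps\E N^2\big)^{1/2}\Big(\sum_k\frac1{1+\eps k^2}\Big)^{1/2}\le C\eps^{-1/4}.
\]
Hence $\int_0^T\E\sum_ke_k\,dt\le C\eps^{1/4}$, which is summable along the sequence.
\end{proof}

\begin{theorem}\label{none}
Assume (U) and (W), with $w_t\equiv w$ concave and not the identity. Then no admissible control is an equilibrium.
\end{theorem}

\begin{proof}
Suppose that $u$ is an equilibrium, and put $\xi=Y_T$. Take $v=\pm(1,0,\dots,0)'$ and add the two equilibrium inequalities. The linear terms in Lemma \ref{lq} cancel, so for each $t$, a.s.,
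\begin{equation}\label{upper}
\limsup_{\eps\downarrow0}\eps^{-1}\big[V_t(\xi+\delta)+V_t(\xi-\delta)-2V_t(\xi)\big]\le2K_0 .
\end{equation}
The variable $\Gamma=\sup_t\E_t[\xi^2+U'(\xi)^{2\varkappa}]$ is a.s. finite. Below, constants may depend on $\Gamma$, but not otherwise on $(t,\omega)$, nor on $\eps\le1$. We work under $\p_t$.

Let $\mathcal C(\eta)=\int_0^1q_\eta w'dp$. Put $\eta=U(\xi)$ and $\Delta=U'(\xi)\delta$. By (U),
\[
|U(\xi\pm\delta)-(\eta\pm\Delta)|\le aU'(\xi)\delta^2e^{a|\delta|}.
\]
By the proof of Lemma \ref{lip}, the bracket in (\ref{upper}) is therefore at least $\mathcal D-C\eps$, where
\[
\mathcal D=\mathcal C(\eta+\Delta)+\mathcal C(\eta-\Delta)-2\mathcal C(\eta).
\]

Choose $0<p_1<p_2<1$ and $c_1>0$ with $w''\le-c_1$ on $[p_1,p_2]$. The function $w(\cdot)-c_1\int_{p_1}^{p_2}\min(\cdot,p)dp$ is concave and nondecreasing, so its Choquet integral is a convex functional \cite{FS}. Thus $\mathcal C$ is a convex functional plus $c_1\int_{p_1}^{p_2}\mathcal T_pdp$, where
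\[
\mathcal T_p(\eta)=\int_0^pq_\eta=\min_y\{py+\E_t(\eta-y)^+\}.
\]
The minimum is attained at $y=q_\eta(p)$; see \cite{RU}.

Write $q_{\eta\pm\Delta}(p)=y_p\pm z_p$. Use $y_p$ as a trial point for $\mathcal T_p(\eta)$, and the identity $(x+z)^++(x-z)^+-2x^+=(|z|-|x|)^+$. This gives
\begin{equation}\label{second}
\mathcal D\ge c_1\int_{p_1}^{p_2}\E_t\big(|\Delta-z_p|-|\eta-y_p|\big)^+dp .
\end{equation}
We have $\|q_{\eta\pm\Delta}-q_\eta\|_{L^2(0,1)}\le\|\Delta\|_2\le C\sqrt\eps$. So there is a set $\mathcal G\subset[p_1,p_2]$ of measure at least $(p_2-p_1)/2$ on which $|z_p|+|y_p-U(q_\xi(p))|\le C\sqrt\eps$.

Also $|q_\xi|\le C$ on $[p_1,p_2]$, and $\delta=\sqrt\eps Z+O(\eps)$ with $Z$ standard normal and $\cF_{t+\eps}$-measurable. Hence there is a constant $K$ with the following property. For $p\in\mathcal G$, the positive part in (\ref{second}) is at least $\sqrt\eps$ on the event
$\{N=\lfloor q_\xi(p)/\sqrt\eps\rfloor,\ Z>K\}$.

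Put $\pi=\p_t(Z>K)$ and $m_k=\p_t(N=k)$. Let $m_k'\le m_k$ be the measure of $\{p\in\mathcal G:\lfloor q_\xi(p)/\sqrt\eps\rfloor=k\}$. Since $\p_t(N=k,Z>K)\ge\pi m_k-e_k$,
\[
\mathcal D\ge c_1\sqrt\eps\sum_km_k'(\pi m_k-e_k)^+ .
\]
The indices with $e_k>\pi m_k/2$ carry total mass at most $2\sum_ke_k/\pi$. At most $\ell_t/\sqrt\eps+2$ of the $m_k'$ are nonzero, where $\ell_t=q_\xi(p_1)-q_\xi(p_2)$. Apply the Cauchy--Schwarz inequality to the remaining indices. By Lemma \ref{decouple}, for a.e. $t$, a.s.,
\[
\mathcal D\ge\frac{c\,\eps}{\ell_t+2\sqrt\eps}\qquad\mbox{for all small }\eps=2^{-i}.
\]
With (\ref{upper}), this gives $\ell_t\ge c'(\Gamma)>0$ a.s., for a.e. $t$. But Chebyshev's inequality gives $\ell_t\le C\,{\rm Var}_t(\xi)^{1/2}$, which tends to $0$ a.s. as $t\uparrow T$. This is a contradiction.
\end{proof}

\medskip\noindent{\bf Example.} Take $l=d$, $X=Y$, $\mu_1\ge0$, $\mu_2>0$, and
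\[
J(t;u)=\tfrac12{\rm Var}_t(Y_T)-\mu_1Y_t\E_tY_T-\mu_2\int_0^1q_{Y_T}(p)w'(p)dp,
\]
with quantiles taken under $\p_t$. For $w(p)=p$, this is the mean--variance model of \cite[Section 5]{HJZ12} with zero interest rate. It has exactly one equilibrium \cite{HJZ17}. Now let $0<\kappa\le1$ be arbitrarily small. For $w(p)=p+\kappa p(1-p)$, there is no admissible equilibrium. For the inverse S-shaped function $w(p)=p+\kappa p(1-p)(1-2p)$, equilibria are dense.

\section{Regular Equilibrium Strategies in Complete Market}

The terminal wealths of Section 4 have singular laws, and deviations from them have infinite marginal cost. One might hope to recover uniqueness by excluding this behavior. In this section $l=d$, $J_0=0$, and $w_t\equiv w$ is not concave.

\begin{definition}
An equilibrium is regular if the following holds a.s., for every $t<T$. The law of $Y_T$ under $\p_t$ has a bounded, piecewise continuous density, and there is $H_t\in(0,\infty)$ with
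\[
\lim_{\eps\downarrow0}\Delta J/\eps=\tfrac12H_t|v|^2\qquad\mbox{for all }v.
\]
\end{definition}

\subsection{States and Stages}

Put $\lambda=16(1+a)/\gamma$. A \emph{state} is a probability density of the form $f(x)=e^{-\lambda|x|}\phi(x)$, where $\phi\ge0$ is a step function with finitely many jumps that is positive near $\pm\infty$. Let $S$ be its survival function, and put
\[
G=U'w'(S),\qquad H(f)=-\int G'fdx .
\]
Write $\varpi(p)=C[p(1-p)]^{\gamma-2}$ for the bound in (W). The product $S(1-S)$ is comparable to $e^{-\lambda|x|}$. Hence
\begin{equation}\label{dom}
U'\varpi(S)e^{-2\lambda|x|}+(G+|G'|)e^{-\lambda|x|}\le C_fe^{(a-\gamma\lambda)|x|},
\end{equation}
and the right side is integrable.

Fix $\alpha,h,c_0>0$ such that $w''\ge c_0$ on $[\alpha-4h,\alpha+4h]\subset(0,1)$. Put
\[
R_0=[\alpha-2h,\alpha-h],\quad R_1=[\alpha+h,\alpha+2h],\quad
\mathcal B_j(f)=\int_{\{|S-\alpha|>jh\}}U'\varpi(S)f^2dx .
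\]
An interval $I$ \emph{guards} $f$ if $|S-\alpha|\le4h$ on $I$ and $c_0\int_IU'f^2>\mathcal B_4(f)$. Since $U''\le0$, a guarded state satisfies $H(f)\ge\int U'w''(S)f^2>0$.

Fix an integer $m\ge3$, and put $b=h/m$ and $\beta=b/24$. We construct a process of states $f_s$ in \emph{stages}. A stage starts at a stopping time $\tau$ from a state $f$, and uses the following data.
\begin{itemize}
\item An interval $I$ of mass $b$, with $S(I)\subset R_0$ or $S(I)\subset R_1$.
\item A partition $(E_i)_{i\ge1}$ of $\R$ into at most $m$ finite unions of intervals, of masses $p_i>0$. One of them, $E_*$, carries at least half of the mass of $I$.
\item A martingale $(P^i)_{i\ge1}$ in the simplex, with $P^i_\tau=p_i$ and $dP^i=(\sigma^i)'dW$.
\end{itemize}
Let $I_-$ and $I_+$ be the lowest and highest thirds of $E_*\cap I$ by mass. Define
\begin{equation}\label{stage}
f_s=\sum_{i\ge0}P^i_se_i,\qquad e_0=\frac{f(\id_{I_-}-\id_{I_+})}{\int_{I_-}f},\qquad e_i=\frac{f\id_{E_i}}{p_i}\quad(i\ge1).
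\end{equation}
Let $S_s$ and $G_s$ correspond to $f_s$, and put $g_i(s)=\int G_se_idx$. The transfer $P^0$ satisfies $P^0_\tau=0$ and $dP^0=(\sigma^0)'dW$, where $\sigma^0$ is determined by
\begin{equation}\label{foc}
\sum_{i\ge0}(\sigma^i_s+P^i_s\theta_s)\,g_i(s)=0 .
\end{equation}
This is the first-order condition of \cite{LXY}, written for (\ref{stage}). The transfer does not change the mass of any $E_i$.

The stage ends at the latest when $|P^0|=\beta$ or $\sum_{i\ge1}|P^i-p_i|=2\beta$. Until then $|S_s-S|\le2\beta$, and on $E_*$ we have $f_s\ge f/2$. The middle third of $E_*\cap I$ keeps mass at least $b/7$. Since $U'$ is nonincreasing, it follows that
\begin{equation}\label{gap}
g_0(s)\ge c_0\,U'(\sup I)\,b/7 .
\end{equation}
This bound does not deteriorate as $I$ shrinks. It has no counterpart for expected utility.

In the stages used below, the $\sigma^i$, $i\ge1$, are bounded on compact subsets of $[0,T)$ by $\cF_\tau$-measurable constants. The ratio $f_s/f$ stays in $[1/2,2]$ on both tails. By (\ref{dom}), the $g_i$ are then bounded continuous functions of $(P^i)_{i\ge0}$. They are Lipschitz in $P^0$, which affects $S_s$ only on $I$. So (\ref{foc}) is a Lipschitz SDE for $P^0$, with a unique solution up to the end of the stage.

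\subsection{Concatenation of the Stages}

We take the following data.
\begin{itemize}
\item A state $f_0$ guarded by an interval on which $S\in R_0$. We divide $\R$ into $m$ intervals of $f_0$-mass $1/m$ each, called \emph{cells}.
\item Numbers $K\ge1$, $\eta\in(0,1)$ and $T_0\in(0,T)$.
\item Bounded progressively measurable $\R^d$-valued processes $\zeta^1,\dots,\zeta^m$ with sum zero.
\end{itemize}
Call $(T-s)^{-2}ds$ the \emph{clock}. Choose $T_0<T_1<\cdots\uparrow T$ at clock distances $1$. Let $(x_n)_{n\ge0}$ list each rational number infinitely often.

The construction proceeds in rounds $j=1,2,\dots$. Round $j$ begins by choosing an interval $I$ of mass $b$, contained in one cell, with $S(I)\subset R_{j\bmod2}$. This is possible because $b=h/m$. All choices are Borel functions of the finitely many parameters of the current state. The round has two parts.

\emph{Sharpening.} Bisect $I$ at its midpoint. Use the partition formed by its two halves and its complement, with
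\[
dP^1=-dP^2=2^kK(T-s)^{-1}dW^1,\qquad dP^3=0,
\]
where this is the $k$th bisection of the whole construction. Run successive stages until one half has mass zero, and replace $I$ by the other half. Repeat until
\begin{equation}\label{margin}
c_0\int_IU'f^2>256\,\mathcal B_3(f).
\end{equation}
Sharpening changes neither $f$ nor $S$ outside the original $I$. So $\mathcal B_3$ and $\mathcal B_4$ stay constant. Since $\int_If^2\ge b^2/|I|$, the number of bisections is bounded by a number known at the start of the round.

\emph{Moving.} Now run a single stage. If it starts before $T_0$, use the cells as partition, with $\sigma^i=\zeta^i\id_{s<\vartheta}$. Here $\vartheta$ is the first time at which a cell has mass $\eta/(2m)$. If it starts in $[T_n,T_{n+1})$, use the two half-lines separated by $x_n$, with
\[
dP^1=-dP^2=P^1P^2(T-s)^{-1}dW^1.
\]
This stage also ends at the next time $T_n$, or when some $P^i/p_i$, $i\ge1$, leaves $(3/4,5/4)$.

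\begin{proposition}\label{flow}
Almost surely, the stages exhaust $[0,T)$ without accumulating before $T$, and each $f_s$ is a guarded state. There is a random variable $\xi$ whose conditional density at every stopping time $\tau<T$ is $f_\tau$.
\end{proposition}

\begin{proof}
\emph{Guards.} During a moving stage, $f/2\le f_s\le2f$ and $|S_s-S|\le2\beta$. Hence $\varpi(S_s)\le16\varpi(S)$ and $\mathcal B_4(f_s)\le64\mathcal B_3(f)$. By (\ref{margin}), $I$ guards $f_s$. At the end of the stage, $S_s(I)$ is still disjoint from $R_{(j+1)\bmod2}$. So $I$ remains a guard throughout the next sharpening. In the first round, the initial guard plays this role.

\emph{No accumulation.} Up to the end of any fixed number of stages, $\mathcal E_s=\int e^{\lambda|x|/2}f_sdx$ is a nonnegative martingale. By Doob's inequality, its supremum over all stages is a.s. finite. The quantiles of $f_s$ satisfy
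\[
e^{\lambda|q(p)|/2}\le\mathcal E_s/\min(p,1-p).
\]
This bounds, pathwise, the location of $I$ and the quantity $\int G_sf_s=\int_0^1U'(q)w'dp$.

Fix $T'<T$. In moving stages, $|\sigma^i|\le CP^i$ on $[0,T']$ for $i\ge1$. By (\ref{foc}) and (\ref{gap}), the volatilities of $P^0$ and of the $P^i/p_i$ are then pathwise bounded over all moving stages in $[0,T']$. Concatenating their increments gives continuous local martingales of finite quadratic variation, which therefore converge. But a moving stage that does not end at some $T_n$ moves one of them by at least $\beta$. So only finitely many moving stages occur in $[0,T']$.

The same argument, applied to $P^0$ and $P^1$, shows that a given bisection has finitely many stages in $[0,T']$. Here $g_1$ and $g_2$ are pathwise bounded because $e_1$ and $e_2$ are supported in $I$. The $k$th bisection lasts, in clock time, at most $4^{-k}K^{-2}$ in expectation. In particular, it ends before $T$. This proves the first assertion, and also
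\begin{equation}\label{short}
\E[\mbox{total clock time spent sharpening}]\le K^{-2}.
\end{equation}

\emph{Collapse.} For rational $x$, the bounded martingale $F_s(x)=\int_{-\infty}^xf_s$ converges as $s\uparrow T$ and has finite quadratic variation. This variation is at least the clock integral of $F_s(x)^2(1-F_s(x))^2$ over the moving stages with $x_n=x$. By (\ref{short}), these stages have infinite total clock length. Hence $F_T(x)\in\{0,1\}$.

Put $\xi=\inf\{x\in\mathbb Q:F_T(x)=1\}$. It is finite because $\E F_T(x)=F_0(x)$. Optional stopping gives $\p_\tau(\xi<x)\le F_\tau(x)\le\p_\tau(\xi\le x)$ for rational $x$. Since $F_\tau$ is continuous, it is the conditional distribution function of $\xi$.
\end{proof}

\begin{proposition}\label{expand}
For this $\xi$ and every $t<T$, almost surely, for all $v$,
\[
V_t(\xi+\delta)-V_t(\xi)=-\tfrac12H(f_t)|v|^2\eps+o(\eps).
\]
\end{proposition}

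\begin{proof}
Work under $\p_t$, and write $S$ and $G$ for $S_t$ and $G_t$. Put $\delta_s=v'\int_t^s(\theta\,dr+dW)$. Let $\tau$ be the earliest of $t+\eps$, the end of the current stage, and the first time at which $|\delta_s|=1$. At time $t$, the variables that end the stage are strictly inside their limits, and their volatilities are bounded. Hence $\p_t(\tau<t+\eps)\le Ce^{-c/\eps}$ for small $\eps$.

Let $\tilde S$ be the survival function of $\xi+\delta_\tau$. Both $\xi+\delta$ and $\xi+\delta_\tau$ have tails at most $Ce^{-\lambda|x|/4}$. So their survival functions differ by at most $Ce^{-c/(2\eps)}e^{-\lambda|x|/8}$. Since $w$ is $\gamma$-H\"older, replacing $\delta$ by $\delta_\tau$ in (\ref{rdu}) costs $o(\eps)$.

Next, $\tilde S(x)-S(x)=\E_t[S_\tau(x-\delta_\tau)-S_\tau(x)]$. This is at most $C\sqrt\eps\,e^{-\lambda|x|}$ in absolute value. At every point where the $e_i$ are continuous, it equals $f_t(x)\E_t\delta_\tau+o(\sqrt\eps)=o(\sqrt\eps)$. Taylor's formula for $w$, with dominated convergence based on (\ref{dom}), gives
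\[
V_t(\xi+\delta_\tau)-V_t(\xi)=\int G(\tilde S-S)dx+o(\eps)=\E_t\sum_{i\ge0}P^i_\tau\Phi_i(\delta_\tau)+o(\eps),
\]
where $\Phi_i(y)=\int e_i(x)\int_0^yG(x+r)\,dr\,dx$. By (\ref{dom}), $\Phi_i$ is $C^2$ on $[-1,1]$. By It\^o's formula, the last expectation equals
\[
\E_t\int_t^\tau\sum_{i\ge0}\Big[v'(\sigma^i_s+P^i_s\theta_s)\Phi_i'(\delta_s)+\tfrac12|v|^2P^i_s\Phi_i''(\delta_s)\Big]ds .
\]
As $s\downarrow t$, both $\Phi_i'(\delta_s)$ and $g_i(s)$ converge boundedly to $g_i(t)$. So (\ref{foc}) makes the first term $o(\eps)$. The second is $\frac12|v|^2\eps\int G'f_t+o(\eps)$.
\end{proof}

\subsection{Equilibrium Strategies}

It remains to make $\xi$ close to a given payoff and to meet the budget exactly.

\begin{theorem}\label{regular}
Assume (U) and (W), with $l=d$, $J_0=0$, and $w_t\equiv w$ not concave. For every initial wealth $y_0$, the regular equilibria are dense in $L^2_\cF$.
\end{theorem}

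\begin{proof}
Let $\rho=\exp(-\int_0^T\theta'dW-\frac12\int_0^T|\theta|^2ds)$. By linear BSDE theory, $u\mapsto Y_T$ is a homeomorphism from $L^2_\cF$ onto $\{\xi\in L^2:\E\rho\xi=y_0\}$. The payoffs of Proposition \ref{flow} satisfy the moment conditions for admissibility, by the choice of $\lambda$. By Proposition \ref{expand}, it suffices to approximate a given $\bar\xi\in L^2$ of price $y_0$ by such payoffs of price $y_0$.

\emph{Step 1: initial states.} The allowed states $f_0$ with a given mean are dense, for the quadratic Wasserstein distance, among the laws with that mean. Indeed, approximate a law by two states with means on either side, and mix them. Then take a short interval of positive mass on which $S\in R_0$. Concentrate its mass on a much shorter subinterval, keeping the barycenter. This leaves $\mathcal B_4$ unchanged and creates a guard.

On an atomless space, every random variable is its quantile function evaluated at a uniform variable \cite{FS}. So any $\xi^*\in L^2$ is an $L^2$ limit of variables with such densities, and the densities can be chosen from the law of $\xi^*$ alone.

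\emph{Step 2: tracking.} Let $\xi^*$ have density $f_0$. We claim that the construction can make $\|\xi-\xi^*\|_2$ arbitrarily small, with $\zeta=0$ on some interval $[0,t_0]$, $t_0>0$.

Let $\chi$ and $\chi^*$ be the vectors of cell indicators of $\xi$ and $\xi^*$. Both variables have density $f_0$. For large $m$, each is therefore $L^2$-close to its conditional mean given its cell. So it suffices to make $\|\chi-\chi^*\|_2$ small for fixed $m$.

Write $\chi^*_i=1/m+\int_0^T(\bar\zeta^i)'dW$. The martingales
\[
\pi^i_s=1/m+(1-\eta)\int_0^s(\bar\zeta^i)'dW
\]
stay at or above $\eta/m$, and $|\pi_T-\chi^*|\le\eta$. Choose a bounded $\zeta$ with sum zero, supported in some $[t_0,T_0]\subset(0,T)$, and close to $(1-\eta)\bar\zeta$ in $L^2_\cF$. Then choose $K$ large.

Up to $\vartheta\wedge T_0$, the mass of cell $i$ is $1/m$ plus the integral of $(\zeta^i)'dW$ over the moving stages. By (\ref{short}) and Doob's inequality, the vector of these sums is as close to $\pi$ as we wish, uniformly in time and in $L^2$. In particular $\p(\vartheta\le T_0)$ is small. Taking $\eta$ small first, we make the vector $\hat\pi=\E_{T_0}\chi$ of cell masses at $T_0$ close to $\chi^*$ in $L^2$. Since $|\chi|=|\chi^*|=1$, the quantity $\E|\chi-\hat\pi|^2=1-\E|\hat\pi|^2$ is small as well. This proves the claim.

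\emph{Step 3: the budget.} If $\rho\equiv1$, choose $f_0$ with mean $y_0$, and we are done. Otherwise there are disjoint events $\Omega_\pm$, of equal and arbitrarily small probability, with $\E\rho\id_{\Omega_+}>\E\rho\id_{\Omega_-}$. Put
\[
\bar\xi^\pm=(\bar\xi+c)\id_{(\Omega_+\cup\Omega_-)^c}\pm(\id_{\Omega_+}-\id_{\Omega_-}),
\]
where $c$ makes the average of the two prices equal to $y_0$. These variables have the same law and are close to $\bar\xi$. Their prices lie strictly on either side of $y_0$.

By Steps 1 and 2, we obtain constructed payoffs $\xi^\pm$ close to $\bar\xi$ with $\E\rho\xi^-<y_0<\E\rho\xi^+$. We can take all their data equal, except for the processes $\zeta^\pm$, which both vanish on $[0,t_0]$. For $z\in\R$, let $\Omega_z=\{W^1_{t_0}\le z\}$. By pathwise uniqueness, the construction with $\zeta^+\id_{\Omega_z}+\zeta^-\id_{\Omega_z^c}$ produces
\[
\xi^+\id_{\Omega_z}+\xi^-\id_{\Omega_z^c}.
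\]
This payoff is close to $\bar\xi$ for every $z$. Its price is continuous in $z$ and tends to $\E\rho\xi^\pm$ as $z\to\pm\infty$. So the price equals $y_0$ for some $z$.
\end{proof}

\section{Concluding Remarks}

For the model considered here, a fixed nonlinear weighting function leaves either no open-loop equilibrium or a dense set of them. In a complete market with rank-dependent utility alone, bounded conditional densities and a finite, strict second-order condition do not remove the indeterminacy. Singling out an equilibrium such as that of \cite{HJZ21} therefore calls for a further selection principle.

Our equilibria depend on the whole path, and we obtain no uniform bound on their positions. We do not know what remains among Markov strategies or under a position limit. The wealth (\ref{wealth}) also carries no uncontrolled noise. Background risk would smooth the criterion and obstruct both constructions at small scales, and it is open whether it restores uniqueness. Finally, the results do not decide the solvability of the undistorted flow of forward--backward equations in \cite{HJZ12}.

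\end{document}
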